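# How Much Does ANTIDOTE Forget? Sharp Bounds for Information Divergence Reweighted Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The ANTIDOTE objective of Birrell and Ebrahimi lets a classifier ignore mislabeled samples by minimizing the loss over a divergence neighborhood of the training distribution. The radius limits how many samples *may* be forgotten. We determine how many *must* be forgotten under gradient flow. Take a KL radius $\delta$, a sample size $n$, and $N=ne^{-\delta}$. From almost every initialization the sample weights converge, and the number of retained samples lies between $N$ and $C_1N+2$, where

$$C_1=(e-1)\,e^{1/(e-1)-1}=1.1312\ldots$$

This holds for generic overparameterized linear classifiers, and for smooth homogeneous networks whose objective tends to zero with a nondegenerate limit. The constant is optimal. In particular, a radius below $\log C_1=0.1233\ldots$ may forget nothing, while every larger radius forgets a positive fraction of a large dataset. We also find the optimal constant for every $\alpha$-divergence with $\alpha>1$. For $\chi^2$ it is $9/8$.

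## 1 Introduction

An overparameterized classifier can fit every training label, including the wrong ones. Reweighting the samples need not prevent this: weights that stay bounded away from zero typically lead to the same limit as ordinary training [9, 10]. It is therefore important to know whether a reweighting method drives any weights to zero, and how many.

We answer this question for the ANTIDOTE objective [1]. The answer involves a constant that depends on the divergence but not on the data, the number of classes, or the depth of the network.

### 1.1 The Forgetting Budget

Let $\mathcal L_i(\theta)$ be the cross-entropy loss of the $i$th of $n$ samples, and let $P_n$ be the uniform distribution on them. ANTIDOTE minimizes

$$\mathcal R(\theta)=\min_{q:\,D_f(q\|P_n)\le\delta}\ \sum_{i=1}^n q_i\,\mathcal L_i(\theta).\tag{1}$$

Birrell and Ebrahimi call $\delta$ a forgetting budget. They show that if

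$$\delta=r_{\max}f(0)+(1-r_{\max})f\big(1/(1-r_{\max})\big),\tag{2}$$

then a feasible $q$ vanishes on at most a fraction $r_{\max}$ of the samples. They also observe that giving unequal weights to the remaining samples uses up some of the budget.

The constraint alone gives no bound in the other direction. The entire budget can be spent on unequal positive weights, and then every label is memorized. We ask how much of the budget *training* can spend in this way. Writing $N=n(1-r_{\max})$, our contributions are the following.

- We prove that gradient flow retains at most $C_\alpha N+2$ samples, for an explicit constant $C_\alpha$ (Theorem 3.3 and Corollary 3.4). The other weights decay faster than every power of time.
- We prove that $C_\alpha$ is optimal. Apart from a bounded number of values at the top of the range, every count between $N$ and $C_\alpha N$ occurs on an open set of datasets and initializations (Theorem 3.5).
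- We show that it matters where the constraint is imposed. If it is imposed on each minibatch of size $B$, then a linear classifier on separable data fits all but $r_{\max}B$ labels at most late steps, whatever $n$ is (Proposition 3.6).

## 2 Related Work

The objective (1) and the closed form of its weights also appear in the earlier work of Kumar and Amid [2], who tune the Lagrange multiplier in place of the radius. For KL, a fixed multiplier gives negatively tilted risk minimization, which Li et al. [3] relate to quantiles of the loss. Rockafellian relaxation [4] is a related penalized formulation. Birrell and Ebrahimi [1] keep the radius fixed, solve for the multiplier at every step, and prove exact recovery for global minimizers of the population problem. We know of no earlier lower bound on the number of samples that training on (1) forgets.

For unweighted losses, convergence to a maximum-margin direction is due to Soudry et al. [5] for linear models. Lyu and Li [6] and Ji and Telgarsky [7] treat homogeneous networks, and Cai et al. [8] treat nearly homogeneous ones. Xu et al. [9] consider fixed sample weights. Zhai et al. [10] consider dynamic weights and recover the unweighted limit when the weights converge to positive values. These results concern training that fits all the labels. In our problem the convergence of the weights has to be proved, and the size of their limiting support is the unknown.

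We use the directional convergence theorem of [8]. The exclusion of unstable limits follows the idea of Lee et al. [11], with the classical invariant-cone argument applied at infinity. The number $C_1$ is Specht's ratio [12] evaluated at $e$, and $C_2$ is the Kantorovich constant for the ratio $2$. The reverse Jensen inequalities that produce these constants are classical. What is new is that stability of training forces the weights to satisfy their hypotheses. Proposition 3.6 uses a standard comparison argument for logistic regression, as in [13].

## 3 Theoretical Results

### 3.1 Background on Effective Sample Size and Gradient Flow

We consider the divergences studied in [1]: the KL divergence, which we index by $\alpha=1$, and the $\alpha$-divergences, with $f_\alpha(t)=\frac{t^\alpha-1}{\alpha(\alpha-1)}$ and $\alpha>1$. The *effective size* of a probability vector is

$$N_\alpha(q)=\Big(\sum_i q_i^\alpha\Big)^{1/(1-\alpha)},\qquad N_1(q)=\exp\Big(-\sum_iq_i\log q_i\Big).$$

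We extend $N_\alpha$ to nonzero nonnegative vectors by normalizing them. It satisfies $1/\max_iq_i\le N_\alpha(q)\le|\operatorname{supp}q|$. Under (2), the constraint in (1) is exactly $N_\alpha(q)\ge N$.

Unless many losses tie for the minimum, the optimal weights are $q_i\propto w(\mathcal L_i/\lambda)$ for some $\lambda>0$, where

$$w(u)=e^{-u}\quad(\alpha=1),\qquad w(u)=\big(1-(\alpha-1)u\big)_+^{1/(\alpha-1)}\quad(\alpha>1).$$

Put $b=w(1/\alpha)$. Thus $b=1/e$ for KL and $b=\alpha^{-1/(\alpha-1)}$ otherwise. Our constants are

$$C_1=(e-1)e^{\frac1{e-1}-1},\qquad C_\alpha=\frac{(1-b/\alpha)^{\alpha/(\alpha-1)}}{(1-b)^{1/(\alpha-1)}}\quad(\alpha>1).\tag{3}$$

Let $\phi_\theta(x)\in\mathbb R^{\mathcal Y}$ be the logits of a network with parameters $\theta\in\mathbb R^p$, and let $(x_i,y_i)$ be the training samples. For each pair $j=(i,y)$ with $y\ne y_i$, define the margin $m_j(\theta)=\phi_\theta(x_i)_{y_i}-\phi_\theta(x_i)_y$. The loss and the margin of sample $i$ are

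$$\mathcal L_i=\log\Big(1+\sum_{y\neq y_i}e^{-m_{iy}}\Big),\qquad \mu_i=\min_{y\ne y_i}m_{iy}.$$

A *solution* is a locally absolutely continuous curve $(\theta_t)_{t\ge0}$ such that, for almost every $t$,

$$\dot\theta_t=-\sum_iq_i(t)\nabla\mathcal L_i(\theta_t),\qquad q(t)\text{ a minimizer in (1) at }\theta_t.\tag{4}$$

For $C^1$ margins this is the Clarke gradient flow of $\mathcal R$ [14, Theorem 2.1]. We do not assume that solutions are unique.

### 3.2 The Number of Retained Samples

We first identify the limit of training. The proof is in Appendix A.2.

**Proposition 3.1.** *Suppose the following.*

1. *We have $\alpha\geq1$, and $N\in(1,n)$ is not an integer. Write $k=\lceil N\rceil$.*
2. *The margins are $C^2$, positively homogeneous of a common integer degree $M\ge1$, and definable in the real exponential field.*

*Then every solution with $\mathcal R(\theta_t)\to0$ converges in direction to a point $\bar\theta$, which can be scaled so that the $k$th largest of the $\mu_i(\bar\theta)$ equals $1$. With*

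$$S=\{i:\mu_i(\bar\theta)\ge1\},\qquad T=\{(i,y):i\in S,\ m_{iy}(\bar\theta)=1\},$$

*there are $c>0$ and a probability vector $\nu$ on $T$ such that*

$$\bar\theta=c\sum_{j\in T}\nu_j\nabla m_j(\bar\theta).\tag{5}$$

Thus $\bar\theta$ is a KKT point of the maximum-margin problem for the samples in $S$. We call these samples *retained* and the others *forgotten*. The first assumption excludes only finitely many radii with $1<N<n$. The second covers linear models, deep linear networks, and bias-free networks with activations $t^l$, or $\mathrm{ReLU}^l$ with $l\ge3$.

**Definition 3.2.** The limit is *nondegenerate* if the vectors $\nabla m_j(\bar\theta)$, $j\in T$, are linearly independent, every $\nu_j$ is positive, and the sums $\nu_i=\sum_y\nu_{iy}$ have effective size different from $N$.

The first two conditions are the usual constraint qualification and strict complementarity. The following is our main result, proved in Appendices A.3–A.5.

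**Theorem 3.3.** *Under the assumptions of Proposition 3.1, the following holds for Lebesgue-almost every $\theta_0$. Let $\theta_t$ be any solution from $\theta_0$ that has $\mathcal R(\theta_t)\to0$ and a nondegenerate limit.*

1. *The weights $q(t)$ converge, and the support of their limit is $S$. For $i\notin S$ we have $q_i(t)=O(\exp(-t^c))$ for some $c>0$.*
2. *The number of retained samples satisfies*

$$N<|S|\le C_\alpha N+2.\tag{6}$$

The exceptional set cannot be removed. For a linear classifier with orthonormal inputs and $\theta_0=0$, there is a solution along which all losses remain equal, and it retains all $n$ samples.

For linear classifiers, including those built on fixed features, the hypotheses on the solution hold generically.

**Corollary 3.4.** *Let $\phi_\theta(x)_y=\theta_y\cdot x$ with $x\in\mathbb R^d$ and $d\ge n$. Allow any number of classes and any labels. For almost every $(x_1,\dots,x_n)$, all but finitely many $N\in(1,n)$, and almost every $\theta_0$, every solution satisfies both conclusions of Theorem 3.3. Its limiting direction is the hard-margin support vector machine trained on $S$.*

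### 3.3 Optimality of the Constant

**Theorem 3.5.** *For each $\alpha\ge1$ there is $c_\alpha>0$ with the following property. Consider a two-class linear classifier with $d\ge n$ and any labels. Let $N\in(1,n)$ be a non-integer, and let $s\le n$ be an integer with*

$$N<s<C_\alpha N-c_\alpha/N.$$

*Then there is a nonempty open set of $(x_1,\dots,x_n,\theta_0)$ on which every solution has a nondegenerate limit with $|S|=s$. This set contains, for one fixed dataset, initializations arbitrarily close to zero.*

The proof is in Appendix B.

### 3.4 Interpretation of the Constant

The following description is informal, but the proof follows it closely. Late in training, a fitted sample pulls on the parameters with strength $q_i\mathcal L_i$. This is proportional to $u_iw(u_i)$, where $u_i=\mathcal L_i/\lambda$. At equilibrium the pulls are proportional to the multipliers $\nu_i$.

The function $uw(u)$ increases up to $u=1/\alpha$ and decreases afterwards. A sample below this threshold pulls harder when its loss rises, which restores the equilibrium. A sample above the threshold pulls less and falls further behind.

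The weights are coupled only through the two adversarial parameters of [1], which enforce the total mass and the radius. This coupling can stabilize at most two samples above the threshold. All other retained samples have $u_i\in[0,1/\alpha]$, so their weights differ by a factor of at most $1/b$. For KL this factor is $e$. The largest possible ratio of support size to effective size for such weights is $C_\alpha$.

### 3.5 Interpretation of the Neighborhood Size

For KL, Theorem 3.3 says that the forgotten fraction satisfies

$$1-e^{-(\delta-\delta_*)}-\frac2n\ \le\ 1-\frac{|S|}n\ <\ 1-e^{-\delta},\qquad \delta_*=\log C_1=0.1233\ldots$$

The right-hand inequality is the bound of [1]. The left-hand inequality says that, up to two samples, training spends at most $\delta_*$ of the radius on unequal weights, however large the radius is.

For large $n$, the radius needed to guarantee that a fraction $r$ is forgotten is therefore $\log\frac1{1-r}+\delta_*$. By Theorem 3.5, no smaller radius suffices. In particular, suppose that the noise rate is below $1-1/C_1\approx11.6\%$ and that the radius is set from it by (2). For large $n$ and non-integer $N$, Theorem 3.5 applies with $s=n$. Training can then stably memorize every wrong label.

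For $\chi^2$ the corresponding threshold is $1/9$. Since $C_\alpha\le1/b$, the threshold tends to zero as $\alpha\to\infty$.

### 3.6 Imposing the Constraint on Minibatches

Algorithm 1 of [1] solves (1) separately on each minibatch. Batches that happen to contain too many forgotten samples must give some of them weight, and this changes the long-run answer.

**Proposition 3.6.** *Consider a linear classifier on linearly separable training data. At each step draw a uniformly random batch of size $B$, compute the optimal weights on it with the radius (2), and take a gradient step of size $\eta\le1/\max_j\|\nabla m_j\|^2$.*

*Let $e_l$ be the number of samples with $\mu_i\le0$ at step $l$. Let $H(e)$ be the probability that a batch contains more than $r_{\max}B$ of $e$ given samples. Then*

$$\sum_{l<t}\mathbb E\,H(e_l)=O(\log^2t).$$

*In particular, the expected number of steps $l<t$ with $e_l>r_{\max}B$ is $O(\log^2t)$. The implied constants may depend on everything except $t$.*

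The proof is in Appendix C. If $e/n$ is a fixed fraction below $r_{\max}$, then $H(e)$ is exponentially small in $B$. The proposition therefore leaves room for a very long period of forgetting with large batches.

## 4 Conclusion

The radius of an ANTIDOTE neighborhood determines the number of retained samples up to the optimal factor $C_\alpha$ and two additional samples. The upper bound comes from stability of training, since feasibility alone gives none.

Our results count the forgotten samples and do not say that they are the mislabeled ones. They concern the objective (1) without the optional divergence penalty of [1]. For deep networks we assume smoothness, convergence of the objective to zero, and nondegeneracy of the limit. Whether (6) holds for ReLU networks is left open.

## Appendix A Proofs

Unsubscripted positive constants $c,C$ may change from line to line.

### A.1 The Optimal Weights

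For $a\in[0,\infty]^n$, let $a_{(1)}\le\dots\le a_{(n)}$ be its ordered entries. Assume $a_{(k)}<\infty$ and define

$$R(a)=\min\{q\cdot a:N_\alpha(q)\ge N\},$$

where $q$ ranges over probability vectors and $0\cdot\infty=0$. Then $\mathcal R=R(\mathcal L)$, and rescaling $a$ does not change the minimizers. Call $a$ *tied* if $a_{(1)}=a_{(k)}$.

**Lemma A.1.** *The following hold, with constants depending only on $n,N,\alpha$.*

1. *Every feasible $q$ has mass at least $c_0>0$ outside any set of $k-1$ indices, and $c_0a_{(k)}\le R(a)\le a_{(k)}$.*
2. *If $a$ is tied, every minimizer is supported on $\operatorname{argmin}a$. Otherwise the minimizer is unique. It is characterized by $N_\alpha(q)=N$ and $q_i\propto w(u_i)$, where $u_i=a_i/\lambda$ and $\lambda>0$.*
3. *If $R(a)>0$, every minimizer satisfies*

$$q_i\le C\exp\big(-c\,a_i/R(a)\big).\tag{7}$$

4. *Suppose that $a$ is untied and that $q_i>0$ whenever $a_i<\infty$. Then $\partial_\lambda N_\alpha(w(a/\lambda))>0$. The functions $\lambda,q,R$ are locally smooth in the finite coordinates, and $\nabla R=q$. Moreover, summing over those coordinates,*

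$$\frac{d^2}{dh^2}R\big((a_ie^{-h\xi_i})_i\big)\Big|_{h=0}\ \ge\ \sum_iq_ia_i\,\frac{1-\alpha u_i}{1-(\alpha-1)u_i}\,\xi_i^2,\tag{8}$$

*with equality for all $\xi$ in a subspace of codimension at most two.*

*Proof.* (1) A feasible vector has at least $k$ positive entries, so compactness gives $c_0$ and the lower bound. The uniform distribution on the $k$ smallest entries gives the upper bound. This part holds for every $N\in(0,n]$.

(2) The tied case is immediate. In the untied case, a minimizer with $N_\alpha(q)>N$ would minimize $q\cdot a$ over the whole simplex. It would then have fewer than $k$ positive entries, which is impossible. So the constraint is active at every minimizer, and strict convexity of $\sum q_i^\alpha$ or $\sum q_i\log q_i$ gives uniqueness.

Slater's condition holds on the finite coordinates because $k>N$. The KKT conditions are thus necessary and sufficient, and they give the stated form.

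(3) The tied case is again immediate. Otherwise

$$N\ge1/\max_iq_i\ge k\,w(a_{(k)}/\lambda).$$

Since $N<k$, this implies $\lambda\le Ca_{(k)}\le CR(a)$. Where $w>0$ we have $(\log w)'\le-1$, so $q_i\le\exp(-(a_i-a_{(1)})/\lambda)$. Now use $a_{(1)}\le R(a)$.

(4) The quantity $\partial_\lambda\log w(a_i/\lambda)=\lambda^{-1}u_i/(1-(\alpha-1)u_i)$ increases strictly with $a_i$. The derivative of $\log N_\alpha$ is a positive multiple of its covariance under $q$ with $-q_i^{\alpha-1}$, or with $-\log q_i$ when $\alpha=1$. These also increase strictly with $a_i$, so the covariance is positive. Smoothness follows from the implicit function theorem.

Put $d_i=q_i/(\lambda-(\alpha-1)a_i)>0$. Differentiating the formula for $q$ in a direction $v$ gives

$$\dot q_i=-d_i(v_i-\beta_1-\beta_2a_i)$$

for some scalars $\beta_1,\beta_2$. Both $q_i^{\alpha-1}$ (for $\alpha>1$) and $\log q_i$ (for $\alpha=1$) are affine in $a_i$ with nonzero slope. Differentiating the two constraints therefore gives $\sum\dot q_i=\sum a_i\dot q_i=0$.

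It follows that $\nabla R=q$ and that $\beta_1,\beta_2$ are weighted least-squares coefficients. Hence

$$v^\top\nabla^2R\,v=-\min_{\beta_1,\beta_2}\sum_id_i(v_i-\beta_1-\beta_2a_i)^2\ \ge\ -\sum_id_iv_i^2,$$

with equality when $\sum d_iv_i=\sum d_ia_iv_i=0$. The left side of (8) equals $\sum q_ia_i\xi_i^2+v^\top\nabla^2R\,v$ with $v_i=a_i\xi_i$. Substitution gives (8). ∎

**Lemma A.2.** *Suppose that $q$ has $s$ positive entries, proportional to $w(u_i)$ with $u_i\geq0$, and that at most two of them have $u_i>1/\alpha$. Then $s\le C_\alpha N_\alpha(q)+2$.*

*Proof.* For a positive vector $v$ and $\alpha>1$,

$$\partial_{v_j}\log N_\alpha(v)=\frac{\alpha}{\alpha-1}\Big(\frac1{\sum v_i}-\frac{v_j^{\alpha-1}}{\sum v_i^\alpha}\Big).\tag{9}$$

For $\alpha=1$ the derivative is $\sum_iv_i\log(v_i/v_j)/(\sum_iv_i)^2$. In both cases it is nonnegative when $v_j$ is a smallest entry, and positive if in addition $v$ is nonconstant. Deleting the entries with $u_i>1/\alpha$, smallest first, therefore does not increase $N_\alpha$. It remains to show that $l/N_\alpha(v)\le C_\alpha$ for $v\in[b,1]^l$.

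Let $\bar v$ be the mean of $v$. For $\alpha=1$, bound $v\log v$ by its chord on $[1/e,1]$ to obtain

$$\log\frac l{N_1(v)}=\frac{l^{-1}\sum v_i\log v_i}{\bar v}-\log\bar v\le-\frac{1-\bar v}{(e-1)\bar v}-\log\bar v.$$

The right side is largest at $\bar v=1/(e-1)$, where it equals $\log C_1$.

For $\alpha>1$ we have $b^\alpha=b/\alpha$, so the chord of $v^\alpha$ on $[b,1]$ has slope $\gamma=(1-b/\alpha)/(1-b)$. Hence

$$\Big(\frac l{N_\alpha(v)}\Big)^{\alpha-1}=\frac{l^{-1}\sum v_i^\alpha}{\bar v^\alpha}\le\frac{1-\gamma(1-\bar v)}{\bar v^\alpha}.$$

The right side is largest at $\bar v=b/(1-b/\alpha)$, where it equals $C_\alpha^{\alpha-1}$. ∎

**Remark A.3.** The chord bounds are equalities when every entry is $b$ or $1$. If a fraction $\beta$ of the entries equal $1$, then $l/N_\alpha(v)=K(\beta)$ for a smooth function $K$ on $[0,1]$. It satisfies $K(0)=K(1)=1$ and attains its maximum $C_\alpha$ in the interior.

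### A.2 Convergence in Direction

We use the following special case of the theorems on risk convergence and directional convergence in [8, Section 3], applied with a single sample.

> Let $F:\mathbb R^p\to\mathbb R$ be locally Lipschitz and definable, and let $M\ge1$ be an integer. Suppose that for all $\theta$ and all Clarke subgradients $h\in\partial F(\theta)$,
> $$|\langle h,\theta\rangle-MF(\theta)|\le C,\qquad\|h\|\le C\|\theta\|^{M-1},\qquad|F(\theta)|\le C(1+\|\theta\|^M).\tag{10}$$
> If $\theta_t$ is a Clarke gradient flow of $e^{-F}$ and $F(\theta_t)\to\infty$, then $\theta_t/\|\theta_t\|$ converges, $\|\theta_t\|^M\asymp\log t$, and $e^{-F(\theta_t)}\asymp t^{-1}(\log t)^{2/M-2}$.

*Proof of Proposition 3.1.* Take $F=\max\{-\log\mathcal R,0\}$, which is locally Lipschitz and definable. For $j=(i,y)$ and a minimizer $q$, put

$$P_j=e^{-m_j-\mathcal L_i},\qquad A_i=\mathcal L_i/\mathcal R,\qquad\pi_j=q_iP_j/\mathcal R.$$

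Where $\mathcal R<1$, the subgradients of $F$ are the vectors $h=\sum_j\pi_j\nabla m_j$. Where $\mathcal R=1$, they are such vectors multiplied by a number in $[0,1]$. Elsewhere they vanish.

By (7), $\sum_iq_iA_i^2\le C$. Since $\sum_yP_{iy}=1-e^{-\mathcal L_i}\in[\mathcal L_i-\mathcal L_i^2,\mathcal L_i]$, we get

$$0\le1-\sum_j\pi_j\le C\mathcal R.\tag{11}$$

On $\{\mathcal R\le1\}$, Euler's identity gives

$$\frac{\langle h,\theta\rangle}M-F=\sum_j\pi_j\log\frac{\mathcal R}{P_j}-\sum_{i,y}\pi_{iy}\mathcal L_i-\Big(1-\sum_j\pi_j\Big)F.$$

Each term of the first sum is at most $q_i(1+A_i^2)$ in absolute value. The second sum is at most $C\mathcal R$, and the last term is at most $C\mathcal RF\le C$. This proves the first bound in (10). The second follows from $\sum\pi_j\le1$, and the third from $\mathcal R\ge\min_i\mathcal L_i$. So the cited theorem applies once $\mathcal R<1$.

By Lemma A.1(1), $F(\theta_t)$ differs from the $k$th largest $\mu_i(\theta_t)$ by $O(1)$. Since $F\asymp\|\theta_t\|^M$, the limit can be scaled as claimed.

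Let $I_+,I_0,I_-$ be the sets of samples with $\mu_i(\bar\theta)>1$, $=1$, $<1$ respectively, so that $S=I_+\cup I_0$. Let $\sigma$ be the mean of $m_j(\theta)$ over $j\in T$, and let $\hat\theta=\theta/\sigma^{1/M}$. Along the solution,

$$\hat\theta\to\bar\theta,\qquad F=\sigma(1+o(1)),\qquad\sigma\asymp\log t.$$

Consequently $P_j/\mathcal R\to0$ whenever $m_j(\bar\theta)>1$, and $A_i\ge t^c$ eventually for $i\in I_-$. By (7), the weights on $I_-$ decay at the rate claimed in Theorem 3.3. Also $\pi_j\to0$ for every $j\notin T$, and so $\sum_{j\in T}\pi_j\to1$ by (11).

Change time by $d\tau=\sigma^{2-2/M}\mathcal R\,dt$. Then $\tau\asymp\log t\asymp\sigma$, and

$$\frac{d\theta}{d\tau}=\sigma^{1/M-1}\sum_j\pi_j\nabla m_j(\hat\theta),\qquad\frac{dm_l}{d\tau}=\sum_j\pi_j\,\nabla m_l(\hat\theta)\cdot\nabla m_j(\hat\theta).\tag{12}$$

Integrate the first equation and divide by $\sigma^{1/M}$. This shows that $\hat\theta$ is within $o(1)$ of the closed cone generated by the vectors $\nabla m_j(\bar\theta)$, $j\in T$. Equation (5) follows. ∎

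### A.3 Two Lemmas on Null Sets

**Lemma A.4.** *If $Z\subset\mathbb R^p$ is null, then for almost every $\theta_0$, every solution from $\theta_0$ lies outside $Z$ at almost every time.*

*Proof.* Fix an integer $l$ and consider the solutions that stay in the ball of radius $l$ for $t\le l$. For large $C$, the function $\mathcal R-C\|\theta\|^2/2$ is a minimum of concave functions on this ball, and $-\dot\theta_t-C\theta_t$ is one of its supergradients. Any two such solutions therefore satisfy

$$\frac d{dt}\|\theta_t-\theta_t'\|^2\ge-2C\|\theta_t-\theta'_t\|^2.$$

Hence $\|\theta_0-\theta'_0\|\le e^{Cl}\|\theta_t-\theta'_t\|$. Their speeds are bounded, so $(t,\theta_t)\mapsto(t,\theta_0)$ is a well-defined Lipschitz map between subsets of $\mathbb R^{1+p}$. It sends the part of its domain in $\mathbb R\times Z$ to a null set. Take the union over $l$ and apply Fubini's theorem. ∎

**Lemma A.5.** *Let $J$ be a real matrix having an eigenvalue with positive real part. There is $\eta>0$ with the following property. If $X$ is a bounded $C^1$ vector field on an open convex set $U$ and $\|DX-J\|\le\eta$, then the points whose forward orbits stay in $U$ for all time form a null set.*

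*Proof.* Split the space into the spectral subspaces $E_+$ and $E_-$ of $J$ for positive and nonpositive real parts. There are $\beta>0$ and an inner product making them orthogonal such that $\langle Jv,v\rangle\ge2\beta|v|^2$ on $E_+$ and $\langle Jv,v\rangle\le\beta|v|^2$ on $E_-$.

Choose $\eta$ so that $DX-J$ has norm at most $\beta/2$ for this inner product. By convexity, the difference $\Delta$ of two orbits in $U$ satisfies $|\Delta'-J\Delta|\le\beta|\Delta|/2$. Thus $D=|\Delta_+|^2-|\Delta_-|^2$ satisfies $D'\ge3\beta D$.

Since $X$ is bounded, $\Delta$ grows at most linearly. So $D(0)\le0$ for any two orbits that stay in $U$. Their initial points therefore lie on a Lipschitz graph over a subset of the proper subspace $E_-$. ∎

### A.4 Convergence of the Weights

Let $Z_1$ be the set of $\theta$ at which $\mathcal L_i=\mathcal L_{i'}$ and $\nabla\mathcal L_i\ne\nabla\mathcal L_{i'}$ for some $i\ne i'$. It is a finite union of hypersurfaces and hence null. Call a solution *regular* if $\mathcal R\to0$, its limit is nondegenerate, and it avoids $Z_1$ at almost every time. By Lemma A.4, it suffices to study regular solutions. Fix one.

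**Step 1: The losses are untied at almost every late time.** At a tied time, at least $k\ge2$ samples have $A_i=1$. At late times these samples belong to $I_0$. For each of them, $-\nabla\mathcal L_i/(\mathcal R\sigma^{1-1/M})$ is within $o(1)$ of the convex hull of $\{\nabla m_{iy}(\bar\theta):(i,y)\in T\}$. By linear independence these hulls are disjoint compact sets. So $\theta_t\in Z_1$.

**Step 2: A Lyapunov function.** Let $\Gamma\succ0$ be the Gram matrix of the vectors $\nabla m_j(\bar\theta)$, $j\in T$. By (5) and Euler's identity, $\Gamma\nu$ is a multiple of $\mathbf 1$. Define

$$z=m_T-F\mathbf 1\in\mathbb R^T,\qquad\Psi=\nu\cdot z.$$

Then $\Psi=o(\tau)$. For a minimizer $q$, the smooth function $q\cdot\mathcal L$ touches $\mathcal R$ from above, so $dF/d\tau=\sum_j\pi_j\,dm_j/d\tau$ almost everywhere. By (12), the speed of $z$ is bounded by some $V$, and

$$\frac{d\Psi}{d\tau}=(\nu-\pi_T)^\top\Gamma\pi_T+o(1)=-(\pi_T-\nu)^\top\Gamma(\pi_T-\nu)+o(1).\tag{13}$$

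The last equality uses $\sum_{j\in T}\pi_j\to1$.

**Step 3: The equilibria.** For $z\in\mathbb R^T$ define limiting losses by

$$a_i(z)=0\ \ (i\in I_+),\qquad a_i(z)=\sum_{y:(i,y)\in T}e^{-z_{iy}}\ \ (i\in I_0),\qquad a_i(z)=\infty\ \ (i\in I_-).$$

Let $\mathcal C$ be the set of $z$ for which $a(z)$ is untied and its minimizer satisfies

$$q_ie^{-z_{iy}}=\nu_{iy}\qquad\text{for all }(i,y)\in T.\tag{14}$$

Consider untied times tending to infinity along which $\pi_T\to\nu$. We claim that, along a subsequence, $z$ converges to a point of $\mathcal C$.

For $i\in I_0$ we have $\sum_y\pi_{iy}\le q_iA_i$, and the left side tends to $\nu_i>0$. By (7), $A_i$ is bounded. For $(i,y)\in T$ we have $e^{-z_{iy}}=(1+o(1))P_{iy}/\mathcal R$ and $\pi_{iy}\le P_{iy}/\mathcal R\le A_i$. So $z$ is bounded.

Pass to a subsequence with $z\to z^*$ and $q\to q^*$. Then $A\to a(z^*)$, $N_\alpha(q^*)=N$, $q^*$ is supported in $S$, and (14) holds. Every feasible $q'$ supported in $S$ satisfies $q'\cdot A\ge1$. Hence $q'\cdot a(z^*)\ge1=q^*\cdot a(z^*)$, and $q^*$ is a minimizer for $a(z^*)$.

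Suppose that $a(z^*)$ were tied. Since $q^*>0$ on $I_0$, Lemma A.1(2) would force $I_+=\emptyset$ and $a(z^*)$ to be constant on $I_0$. Then (14) would give $q_i^*=\nu_i$, contrary to the last condition of Definition 3.2. This proves the claim.

**Step 4: The set $\mathcal C$ is finite.** At a point of $\mathcal C$, summing (14) over $y$ gives

$$u_iw(u_i)=\zeta\nu_i\qquad(i\in I_0)$$

for some $\zeta>0$, while $u_i=0$ on $I_+$. The numbers $u_i$ determine $q$, and $q$ determines $z$ through (14).

The function $uw(u)$ has two inverse branches, one below $1/\alpha$ and one above. Both are analytic on $(0,b/\alpha)$. Fix a choice of branch for each $i\in I_0$. Then $N_\alpha(q)$ is a definable function of $\zeta\in(0,\zeta_{\max}]$, where $\zeta_{\max}=b/(\alpha\max_i\nu_i)$, and it is analytic in the interior. If it took the value $N$ infinitely often, it would equal $N$ on an interval by o-minimality [15], and hence identically.

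Now let $\zeta\to0$. Then $w(u_i)\to1$ on the lower branch and $w(u_i)\to0$ on the upper branch.

- If $I_+\neq\emptyset$ or some sample is on the lower branch, then $N_\alpha(q)$ tends to an integer, which is not $N$.
- Otherwise $u_i/u_{i'}\to1$ for all $i,i'\in I_0$. Indeed, $u_i\to1/(\alpha-1)$ if $\alpha>1$, and $u_i\sim\log(1/\zeta)$ if $\alpha=1$. Since $q_i\propto\nu_i/u_i$, we get $q_i\to\nu_i$. By Definition 3.2 the limiting effective size is again not $N$.

Each choice of branches therefore contributes finitely many points.

**Step 5: Convergence.** Let $\mathcal C_\varepsilon$ be the closed $\varepsilon$-neighborhood of $\mathcal C$. By Steps 1–3, there is $c(\varepsilon)>0$ such that $d\Psi/d\tau\le-c(\varepsilon)$ at almost every late time with $z\notin\mathcal C_\varepsilon$. Since $\Psi=o(\tau)$, the curve $z$ visits $\mathcal C_\varepsilon$ at arbitrarily late times.

Take $\varepsilon_0$ so small that the balls making up $\mathcal C_{2\varepsilon_0}$ are disjoint. Put $\eta_0=c(\varepsilon_0)\varepsilon_0/V$ and choose $\varepsilon<\min\{\varepsilon_0,\eta_0/2\}$.

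A late excursion from $\mathcal C_\varepsilon$ that leaves $\mathcal C_{2\varepsilon_0}$ lowers $\Psi$ by at least $\eta_0$. Since $\Psi$ is $1$-Lipschitz in $z$, it ends in a ball whose center has a strictly smaller value of $\Psi$ than the center of the ball it left. Every other excursion returns to the ball it left. As $\mathcal C$ is finite, $z$ eventually stays within $2\varepsilon_0$ of a single point of $\mathcal C$.

Letting $\varepsilon_0\to0$ gives $z\to z^*\in\mathcal C$, and hence $A\to a(z^*)$. As in Step 3, every limit point of $q(t)$ is a minimizer for $a(z^*)$. This minimizer $q^*$ is unique. It is positive on $I_0$ by (14), and positive on $I_+$ because $u_i=0$ there. This proves part 1 of Theorem 3.3.

### A.5 The Bound on the Retained Set

We have $|S|\ge k>N$ by definition. Call a regular solution *unstable* if at least three samples of $I_0$ have $u_i>1/\alpha$ at $z^*$. By Lemma A.2, every other regular solution satisfies (6). We show that all unstable solutions eventually lie in one null set. Lemma A.4 then completes the proof of Theorem 3.3.

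**Step 1: An expanding direction.** Fix an unstable solution and put $g(z)=\log R(a(z))$. This function is smooth near $z^*$, and $g(z+h\mathbf 1)=g(z)-h$.

By Lemma A.1(4), there is a nonzero $\xi$, supported on three samples with $u_i>1/\alpha$, for which (8) is an equality. Its right side is then negative. Shifting each $z_{iy}$ by $h\xi_i$ multiplies $a_i$ by $e^{-h\xi_i}$. So $\nabla^2(R\circ a)(z^*)$ has a negative direction, and therefore so does $\nabla^2g(z^*)$.

The matrix $-\Gamma\nabla^2g(z^*)$ is similar to $-\Gamma^{1/2}\nabla^2g(z^*)\Gamma^{1/2}$. It thus has a positive eigenvalue.

**Step 2: Coordinates at infinity.** By linear independence, there is a linear map $E:\mathbb R^p\to\mathbb R^{p-|T|}$ such that $(m_T,E)$ has a $C^2$ local inverse $\chi$ near $\bar\theta$. On a cone around $\bar\theta$, use the coordinates $m=m_T(\theta)$ and $\psi=E\hat\theta$. In these coordinates $\sigma$ is the mean of $m$, and

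$$\hat\theta=\chi(m/\sigma,\psi),\qquad\theta=\sigma^{1/M}\hat\theta.$$

Let $z^\circ$ be $z^*$ with its mean subtracted, and define the open convex set

$$U_\varepsilon=\{(m,\psi):\ \sigma>1/\varepsilon,\ \ |m-\sigma\mathbf 1-z^\circ|<\varepsilon,\ \ |\psi-E\bar\theta|<\varepsilon\}.$$

For every $\varepsilon>0$, our solution eventually stays in $U_\varepsilon$. By (12), the dynamics are given by the vector field $X$ with components

$$\frac{dm}{d\tau}=\sum_j\pi_j\,Dm_T(\hat\theta)\nabla m_j(\hat\theta),\qquad\frac{d\psi}{d\tau}=\frac1\sigma\sum_j\pi_j\,D\psi(\hat\theta)\nabla m_j(\hat\theta).\tag{15}$$

**Step 3: The Jacobian.** All estimates in this step are uniform on $U_\varepsilon$ as $\varepsilon\to0$, and derivatives are taken in $(m,\psi)$. Every margin $m_j=\sigma m_j(\hat\theta)$ has derivative $O(\sigma)$. Hence so do $\log\mathcal L_i$ and $\log P_j$.

For $i\in S$, the strict gaps in the definition of $T$ give

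$$e^\sigma\mathcal L_i=a_i(m-\sigma\mathbf 1)+O(e^{-c\sigma}),\qquad e^\sigma P_{iy}=1_{(i,y)\in T}\,e^{\sigma-m_{iy}}+O(e^{-c\sigma}).$$

The first derivatives of the errors satisfy the same bounds.

For $i\in I_-$ we have $e^\sigma\mathcal L_i\ge e^{c\sigma}$ and $P_{iy}\le\mathcal L_i$. Let $\lambda$ range over a compact subset of $(0,\infty)$. Then $w(e^\sigma\mathcal L_i/\lambda)$ tends to zero with its first derivatives, even after multiplication by a fixed power of $e^\sigma\mathcal L_i$. For $\alpha>1$ it vanishes identically.

Thus the equation $N_\alpha(w(e^\sigma\mathcal L/\lambda))=N$ is a $C^1$-small perturbation of the corresponding equation for $a(m-\sigma\mathbf 1)$. The latter has nonzero $\lambda$-derivative by Lemma A.1(4). By the implicit function theorem, the weights are $C^1$ on $U_\varepsilon$ and

$$\pi_T+\nabla g(m)\to0,\qquad\pi_j\to0\quad(j\notin T)\qquad\text{in }C^1.$$

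Finally, $\partial\hat\theta/\partial m=O(1/\sigma)$, and $\partial\hat\theta/\partial\psi$ converges to a constant matrix. By (15), $X$ is bounded and $DX$ converges uniformly to a constant matrix of the form

$$J=\begin{pmatrix}-\Gamma\nabla^2g(z^*)&*\\0&0\end{pmatrix}.$$

By Step 1, $J$ has a positive eigenvalue. For small $\varepsilon$, Lemma A.5 shows that the parameters whose forward orbits stay in $U_\varepsilon$ form a null set.

**Step 4: Countably many sets suffice.** There are finitely many choices of $(I_+,I_0,T)$. Fix one. The set $U_\varepsilon$ just constructed eventually contains every regular solution with these index sets whose limit pair is sufficiently close to $(\bar\theta,z^\circ)$.

By the Lindelöf property, countably many such neighborhoods cover the limit pairs of all unstable solutions. Let $Z_2$ be the union of the corresponding null sets. Every unstable solution lies in $Z_2$ at all late times, as required. ∎

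### A.6 Linear Classifiers

*Proof of Corollary 3.4.* Almost every choice of inputs is linearly independent. The vectors $\nabla m_{iy}=(e_{y_i}-e_y)\otimes x_i$ are then linearly independent too, so there is $v_0$ whose margins all equal $1$. By convexity of the losses, for every $v$,

$$\tfrac12\tfrac d{dt}\|\theta_t-v\|^2\le\max_i\mathcal L_i(v)-\mathcal R(\theta_t).$$

Also $\frac d{dt}\mathcal R(\theta_t)=-\|\dot\theta_t\|^2\le0$ almost everywhere. Hence $\lim_t\mathcal R(\theta_t)\le\max_i\mathcal L_i(v)$. Taking large multiples of $v_0$ gives $\mathcal R(\theta_t)\to0$.

For each possible $T$, the vector $\nu$ is proportional to $\Gamma^{-1}\mathbf 1$, whose coordinates are rational functions of the inputs. For orthonormal inputs, $\Gamma$ is block diagonal with blocks $I+\mathbf 1\mathbf 1^\top$, and these coordinates are all positive. So none of the rational functions is identically zero. For almost every dataset, none of them vanishes for any $T$.

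For such a dataset there are finitely many possible vectors $\nu$. Exclude the integers and their effective sizes as values of $N$. Every limit is then nondegenerate, and Theorem 3.3 applies. The margin problem is convex, so its KKT point is the support vector machine. ∎

## Appendix B Proof of Theorem 3.5

**Step 1: The dataset.** Choose $n_1\in\{1,\dots,s-1\}$ with $n_1/s$ within $1/s$ of the maximizer in Remark A.3. Taylor's theorem gives $K(n_1/s)\ge C_\alpha-c_\alpha/N^2$ for a suitable $c_\alpha$. By the hypothesis on $s$, the vector with $n_1$ entries equal to $1$ and $s-n_1$ entries equal to $b$ has effective size below $N$. In particular $n_1<N$.

Replace $b$ by $\omega\in(0,1]$. By (9), the effective size increases strictly with $\omega$, and it equals $s>N$ at $\omega=1$. So it equals $N$ for a unique $\omega$, and $\omega\in(b,1)$. Let $q_1^*>q_2^*$ be the two resulting normalized weights.

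For small $u_1>0$, there is $u_2\in(u_1,1/\alpha)$ with $w(u_2)=\omega\,w(u_1)$. Divide the samples into groups $1,2,3$ of sizes $n_1$, $s-n_1$, $n-s$. The last group may be empty. Let $S$ be the union of the first two groups.

Put $\nu_i=q_l^*u_l$ on group $l=1,2$; here we do not normalize $\nu$. As $u_1\to0$, $N_\alpha(\nu)$ tends to the integer $s-n_1$. Fix $u_1$ so small that $N_\alpha(\nu)\ne N$.

Each sample has one margin $m_i$. Choose orthogonal inputs such that the Gram matrix $\Gamma^0$ of the margin gradients has diagonal entry $\gamma_l$ on group $l$. We take $\gamma_l=1/(q_l^*u_l)$ for $l=1,2$, and choose a small $\gamma_3\in(0,\gamma_2)$ below. Since $uw(u)$ increases on $[0,1/\alpha]$, we have $\gamma_1>\gamma_2$.

**Step 2: A trapping region.** For inputs with a general Gram matrix $\Gamma$, put $z_i=m_i-\log t$. Then

$$\frac{dz}{d\log t}=\Gamma v-\mathbf 1,\qquad v_i=\frac{t\,q_i}{1+e^{m_i}}.$$

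Define $\Phi(z_S)=R(e^{-z_S},\infty,\dots,\infty)+\nu\cdot z_S$, and let $z^*_i=-\log u_l$ on group $l=1,2$. At $z^*$ we have $\lambda=1$ and $\nabla\Phi=0$. The Hessian there is positive definite by (8), because $u_1,u_2<1/\alpha$. Let $W$ be a small open sublevel neighborhood of $z^*$, with $\nabla\Phi\ne0$ on its boundary. Consider the open region

$$O=\{(t,z):\ t>\Lambda,\ \ z_S\in W,\ \ z_i<-\Lambda\text{ for }i\notin S\}.$$

As $\Lambda\to\infty$, uniformly on its closure, $t\mathcal L_i-e^{-z_i}\to0$ on $S$ and $t\mathcal L_i\to\infty$ off $S$. By (7), $v_i\to0$ off $S$. By continuity of the unique minimizer, $v_S-(\nu-\nabla\Phi)\to0$.

Since $\Gamma^0_{SS}\nu=\mathbf 1$, for large $\Lambda$ and $\Gamma$ close to $\Gamma^0$ the velocity of $z_S$ is uniformly close to $-\Gamma^0_{SS}\nabla\Phi$. The velocity of every other coordinate is at most $-1/2$. So $O$ is forward invariant.

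Any solution that enters $O$ has $m_i=\log t+O(1)$ on $S$ and $m_i\le\frac12\log t+O(1)$ elsewhere. Its retained set is therefore $S$. Its multipliers are proportional to $\Gamma_{SS}^{-1}\mathbf 1$, which is close to $\nu$, so its limit is nondegenerate.

**Step 3: Reaching the region from a small initialization.** Take $\Gamma=\Gamma^0$. Choose initial margins that are constant on each group and strictly decreasing in the group number. Such $\theta_0$ can be arbitrarily small. On group $l$,

$$\frac d{dt}(m_i+e^{m_i})=\gamma_lq_i.\tag{16}$$

We claim that every solution keeps the groups strictly ordered and keeps the margins constant within groups 1 and 2. While this holds, the losses are untied, the weights are ordered by group, and the weight on each sample of group 2 is at least $c_0/n$. By (16), the gaps in $m_i+e^{m_i}$ between groups cannot shrink. Near such a state, $|q_i-q_{i'}|\le C|m_i-m_{i'}|$ within groups 1 and 2, because $w$ is smooth where it is positive. Grönwall's inequality then preserves the equalities. This proves the claim.

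Applying (16) to group 2 gives $\limsup t\mathcal R\le C$, with $C$ independent of $\gamma_3$. Let $\beta$ be the limit superior of the largest weight in group 3. By (16), $\liminf t\mathcal L_i\ge1/(\gamma_3\beta)$ on that group. If $\beta>0$, then (7) gives

$$\beta\le C\exp\big(-c/(\gamma_3\beta)\big)\le(C/c)\gamma_3\beta,$$

which is impossible for small $\gamma_3$. So $\beta=0$, and $z_i\to-\infty$ on group 3.

By uniqueness of $\omega$, the weights on the other groups tend to $q_1^*$ and $q_2^*$. Equation (16) now gives $z_S\to z^*$. Every solution therefore enters $O$.

**Step 4: Openness.** Suppose that a sequence of datasets and initializations converged to the one in Step 3, and that each had a solution never entering $O$. The right side of (4) is bounded and convex valued, and it has closed graph jointly in the data and parameters. By the Arzelà–Ascoli theorem, a subsequence would converge locally uniformly to a solution of the problem in Step 3. That solution enters the open set $O$, which is a contradiction.

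So each dataset and initialization in Step 3 has a neighborhood on which every solution enters $O$. The union of these neighborhoods is the required open set. ∎

## Appendix C Proof of Proposition 3.6

Let $R_l$ be the value of (1) on the batch at step $l$, and let $h_l$ be the weighted gradient. Put $D=\max_j\|\nabla m_j\|$. Since $\|\nabla\mathcal L_i\|\le D\min\{1,\mathcal L_i\}$, we have $\|h_l\|^2\le D^2R_l$. Convexity of the losses and $\eta D^2\le1$ give, for every $v$,

$$\|\theta_{l+1}-v\|^2\le\|\theta_l-v\|^2-\eta R_l+2\eta\max_i\mathcal L_i(v).$$

Choose $v_0$ with all margins at least $1$, and take $v=(\log t)v_0$. Then $\max_i\mathcal L_i(v)\le|\mathcal Y|/t$. Summing over $l<t$ yields

$$\sum_{l<t}R_l\le\eta^{-1}\|\theta_0-(\log t)v_0\|^2+2|\mathcal Y|.$$

If more than $r_{\max}B$ samples in the batch have $\mu_i\le0$, then fewer than $(1-r_{\max})B$ have loss below $\log2$. Lemma A.1(1), applied to the batch, then gives $R_l\ge c_0\log2$. Hence

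$$\mathbb E[R_l\mid\theta_l]\ge c_0(\log2)H(e_l),$$

which proves the first claim. The second follows because $H(e)\ge\binom nB^{-1}$ whenever $e>r_{\max}B$. ∎
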